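# Grothendieck Inequalities for Robust Upper Bounds of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified training replaces the adversarial loss with a tractable upper bound, but beyond one hidden layer little is known about how much such a bound gives away. We study the best bound that can be deduced from the weights and the range of slopes of each neuron. We prove that a semidefinite program approximates it within a factor that depends only on the number $H$ of hidden layers, for every width and feed forward architecture, and for perturbations in the $L_1$ norm or any $L_p$ norm with $p\ge2$. For $L_\infty$ perturbations, slopes in $[-1,1]$ and no skip connections, the factor is exactly $K_G^H$, where $K_G$ is Grothendieck's constant. No efficient algorithm does better under the Unique Games Conjecture. For ReLU networks the base of the exponential lies between $K_G$ and $\sqrt2K_G$. For convex networks, which include the majorants behind the Robust Upper Bound method, the quantity approximated is the true Lipschitz constant and the exponential disappears. The optimal factor is then $\Theta(\sqrt{H/\log H})$ for fixed $2\le p<\infty$ and, under the same conjecture, $\Theta(\sqrt H)$ for $p=\infty$.

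## 1. Introduction

Small changes to the input of a neural network can change its prediction (Szegedy et al., 2014). The worst case loss over an uncertainty set is intractable, so defenses with security guarantees minimize an upper bound of it. A loose bound penalizes the network for attacks that do not exist.

Bertsimas et al. (2021) used Robust Optimization (RO) to obtain two bounds that treat the whole network at once. The first, aRUB, freezes the slope of every neuron. It applies to all norms but is not provable. The second, RUB, replaces the network with a convex majorant. It is provable but is confined to the $L_1$ ball, whose vertices can be enumerated. For other norms the obstacle is a maximization over one slope variable per neuron. The authors ask for an extension to other norms, and for an account of how tightness changes across layers.

We address both questions by determining how well a maximization over slopes can be approximated. Let $\Lambda_p$ be the largest dual norm of the network's gradient when each slope ranges over a given interval. An algorithm has *ratio* $\Gamma$ if it always returns a number in $[\Lambda_p,\Gamma\Lambda_p]$. Constant ratios were known for one hidden layer (Wang et al., 2022). To our knowledge, no ratio independent of the width was known for $p\geq2$ and two or more hidden layers. We obtain the following results.

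- *General networks.* A semidefinite program loses at most a constant factor per layer, regardless of width, input dimension and skip connections (Theorem 4). Its dual gives a closed-form bound suitable for backpropagation (Corollary 5). A constant loss per layer is unavoidable (Theorem 6).

- *Convex networks.* The same program has ratio $O(\sqrt H)$ for the true Lipschitz constant (Theorem 8), which extends RUB to every $p\ge2$ (Corollary 9). A second program gains a factor $\sqrt{\log H}$ for finite $p$ (Theorem 10). Lower bounds match both rates (Theorem 11).

The table gives the best polynomial-time ratio for fixed $H$, assuming the Unique Games Conjecture (UGC) and $\mathrm P\ne\mathrm{NP}$. Here $1.67<K_G<1.79$.

| Networks | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| No skip connections, slopes in $[-1,1]$ | $K_G^{H-1}$ | $\sqrt{\pi/2}\,K_G^{H-1}$ | $K_G^{H}$ |
| ReLU, any architecture | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |
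| Convex ReLU | $1$ | $\Theta(\sqrt{H/\log H})$ | $\Theta(\sqrt H)$ |

Each entry of the second row lies between the entry above it and $2^{(H-1)/2}$ times that entry.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 treat general and convex networks, respectively. Deferred proofs are in the appendices.

## 2. Previous Works on Semidefinite Upper Bounds

Several safe approximations in RO lose only an absolute constant. Examples are quadratic maximization over a box (Nesterov, 1998) and the rank-one matrix cube (Ben-Tal and Nemirovski, 2002). Alon and Naor (2006) obtained such an algorithm for the cut norm from Grothendieck's inequality.

For networks, $\Lambda_p$ has been studied by Scaman and Virmaux (2018), Combettes and Pesquet (2020) and Latorre et al. (2020). The main program that we analyze is not new. It is that of Raghunathan et al. (2018) for one hidden layer and $p=\infty$, and its dual for $p=2$ is LipSDP with diagonal multipliers (Fazlyab et al., 2019). The closest work is Wang et al. (2022). They proved the ratios $K_G$ for $p=\infty$ and $\sqrt{\pi/2}$ for $p=2$ with one hidden layer, and gave programs without a ratio for deeper networks. For convex networks (Amos et al., 2017), recent work proves hardness of computing Lipschitz constants with one hidden layer (Das et al., 2026; Dewasurendra and Jayawardhana, 2026).

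Depth raises two difficulties.

(i) *The true Lipschitz constant is out of reach in general.* With two hidden layers it is NP-hard to approximate within any factor (Froese et al., 2026). Our benchmark is therefore $\Lambda_p$, and Lemma 1 gives cases in which the two coincide.

(ii) *The objective is multilinear in the slopes.* The natural trilinear analogue of Grothendieck's inequality is false (Briët and Palazuelos, 2019). We use the fact that each slope multiplies a single preactivation, so that only the length of its relaxed value matters.

Passing to these lengths is the idea of Krivine's (1974) theorem on Banach lattices, and Theorem 4(a) can be read as an iteration of that theorem. Corollary 5(b) is related to the change of density of Johnson and Jones (1978). Bhattiprolu et al. (2021) develop a general connection between Banach space geometry and quadratic maximization.

## 3. The Robust Optimization Problem

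A network has input $x\in\mathbb R^M$ and $n$ neurons, divided into hidden layers $1,\dots,H$. It is defined by
$$z=Ax+Bh+b,\qquad h_j=\sigma_j(z_j),\qquad f(x)=a^\top x+c^\top h+b_0,$$
where $B_{ji}=0$ unless neuron $i$ lies in an earlier layer than neuron $j$. This covers convolutional, residual and unrolled recurrent networks. We write $A_j$ for the $j$th row of $A$.

The network is *plain* if it has no skip connections. It is *convex* if every $\sigma_j$ is the ReLU $[\cdot]^+$ and $B,c\ge0$ entrywise.

Let $\mathcal U=\{\delta:\|\delta\|_p\le\rho\}$ and $1/p+1/q=1$. Intervals $\mathcal S_j=[\alpha_j,\beta_j]$ are *valid* if for each $\delta\in\mathcal U$ there is $s\in\mathcal S=\prod_j\mathcal S_j$ with
$$h_j(x+\delta)-h_j(x)=s_j\big(z_j(x+\delta)-z_j(x)\big)\quad\text{for all }j.$$
The interval $[0,1]$ is always valid for a ReLU, and $[-1,1]$ for any 1-Lipschitz activation. A ReLU known to keep its state on $\mathcal U$ can be given $\{0\}$ or $\{1\}$. With $D_s=\operatorname{diag}(s)$, define
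$$g(s)^\top=a^\top+c^\top D_s(I-BD_s)^{-1}A,\qquad \Lambda_p=\max_{s\in\mathcal S}\|g(s)\|_q .$$
For valid intervals we have $f(x+\delta)-f(x)=g(s)^\top\delta$, so
$$\max_{\delta\in\mathcal U}f(x+\delta)\le f(x)+\rho\Lambda_p. \tag{1}$$

In classification, $f$ is the difference between an incorrect logit and the correct one. Inserting (1) for each class into a monotone, translation invariant loss bounds the adversarial loss (Bertsimas et al., 2021, Lemma 1). If each interval is the single slope at $x$, the resulting expression is aRUB. An algorithm with ratio $\Gamma$ gives a loss bound at radius $\rho$ that is no larger than the one given by (1) at radius $\Gamma\rho$.

**Lemma 1.** *Consider a ReLU network.*

*(a) If every $\mathcal S_j$ is $[0,1]$, $\{0\}$ or $\{1\}$, the biases can be changed so that the intervals are valid, $f(x)$ is unchanged, and (1) is an equality.*

*(b) If $\mathcal S=[0,1]^n$ and $A$ has rank $n$, then $\Lambda_p$ is the $L_p$ Lipschitz constant of $f$.*

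*(c) If $\mathcal S=[0,1]^n$ and the network is convex, then $\Lambda_p$ is the $L_p$ Lipschitz constant of $f$. It equals $\max_{\|x\|_p\le1}f_0(x)$, where $f_0$ is the network with zero biases.*

*Proof.* See Appendix A.1.

By (a), no bound based only on the weights, the intervals and $f(x)$ improves on (1). Part (b) covers recurrent networks whose input matrix has full row rank.

We now define the relaxation. Bold letters denote vectors in a common Euclidean space, and $|\cdot|$ is their length. Matrices act on lists of vectors, so $A_j\mathbf x=\sum_iA_{ji}\mathbf x_i$. Call $\mathbf x=(\mathbf x_1,\dots,\mathbf x_M)$ *$p$-feasible* if $\|(|\mathbf x_i|)_i\|_p\le1$. For $p\ge2$, let
$$
\begin{aligned}
\mathrm{SDP}_p=\max\ &|a^\top\mathbf x+c^\top\mathbf h|\\
\text{s.t. }\ &\mathbf x\text{ is $p$-feasible},\qquad \mathbf z=A\mathbf x+B\mathbf h,\\
&\langle\mathbf h_j-\alpha_j\mathbf z_j,\ \mathbf h_j-\beta_j\mathbf z_j\rangle\le0\quad\text{for all }j.
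\end{aligned}\tag{2}
$$
After squaring the objective, this is a convex problem in the Gram matrix. It can be solved in polynomial time, and we ignore the arbitrarily small numerical error. Restricting to one-dimensional vectors gives exactly $\Lambda_p$, so $\Lambda_p\le\mathrm{SDP}_p$.

For $p=1$ we enumerate vertices, as RUB does. We define $\mathrm{SDP}_1$ as the largest value of (2) over the $M$ networks that retain a single input coordinate.

The range $1<p<2$ must be excluded. The convex network $\|Cx\|_1$ has one hidden layer and $\Lambda_p=\|C\|_{p\to1}=\|C^\top\|_{\infty\to q}$. In this range that norm is NP-hard to approximate within any constant (Bhaskara and Vijayaraghavan, 2011).

## 4. Robust Upper Bound for General Networks

Grothendieck's constant $K_G$ is the smallest number such that
$$\sum_j|C_j\mathbf x|\le K_G\|C\|_{\infty\to1}$$
for all real matrices $C$ and all $\infty$-feasible $\mathbf x$ (see Pisier, 2012). Put
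$$\kappa_1=1,\qquad\kappa_2=\sqrt{\pi/2},\qquad\kappa_p=K_G\quad(2<p\le\infty).$$
In the next two lemmas, either $p\ge2$, or $p=1$ and $M=1$. The first is classical. The second will handle skip connections.

**Lemma 2.** *If $\mathbf x$ is $p$-feasible, then $\sum_j|C_j\mathbf x|\le\kappa_p\max_{\|x\|_p\le1}\|Cx\|_1$ for every matrix $C$.*

*Proof.* See Appendix A.2.

**Lemma 3.** *If $\mathbf x$ is $p$-feasible, then for every $C$ and every $y\in\mathbb R^M$,*
$$\|y\|_q+\sum_j|C_j\mathbf x|\le\sqrt2\,\kappa_p\max_{\|x\|_p\le1}\big(|y^\top x|+\|Cx\|_1\big).$$

*Proof.* See Appendix A.3.

**Theorem 4.** *Let $p\in\{1\}\cup[2,\infty]$ and $H\ge1$.*

*(a) For every plain network with $\mathcal S=[-1,1]^n$,*
$$\Lambda_p\le\mathrm{SDP}_p\le\kappa_pK_G^{H-1}\Lambda_p.$$

*(b) For every network and every choice of intervals,*
$$\Lambda_p\le\mathrm{SDP}_p\le\kappa_p\big(\sqrt2K_G\big)^{H-1}\Lambda_p.$$

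We prove the theorem by induction on $H$, for all $p$ at once. When $p=1$ it suffices to treat $M=1$. There are three steps: we center the intervals, detach the first layer, and then recover its slopes.

### 4.1 Step #1 - Center the intervals

The last constraint of (2) holds exactly when
$$\mathbf h_j=\frac{\alpha_j+\beta_j}{2}\mathbf z_j+\frac{\beta_j-\alpha_j}{2}\mathbf v_j\quad\text{for some }|\mathbf v_j|\le|\mathbf z_j|.$$
Substituting layer by layer expresses each $\mathbf z_j$ linearly in $\mathbf x$ and the $\mathbf v_i$ of earlier layers. It also expresses the output linearly in $\mathbf x$ and $\mathbf v$. The result is a problem of the form (2), with the same layers and with intervals $[-1,1]$.

The substitution is valid in every dimension, so it preserves both $\Lambda_p$ and $\mathrm{SDP}_p$. It can create skip connections, but it is not needed in case (a). From now on the constraints are $|\mathbf h_j|\le|\mathbf z_j|$.

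Fix a feasible solution with value $V$. If $H=1$, Lemma 2 gives
$$V\le|a^\top\mathbf x|+\sum_j|c_jA_j\mathbf x|\le\kappa_p\max_{\|x\|_p\le1}\Big(|a^\top x|+\sum_j|c_jA_jx|\Big)=\kappa_p\Lambda_p.$$
For the equality, choose the sign of $x$ so that $a^\top x\ge0$, and take $s_j=\operatorname{sign}(c_jA_jx)$.

### 4.2 Step #2 - Detach the first layer

Let $H\ge2$ and let $J$ be the first layer. Record the lengths
$$\nu_i=|\mathbf x_i|,\qquad r_j=|A_j\mathbf x|\quad(j\in J).$$
Delete the neurons of $J$ and introduce independent inputs $(\tilde x,\tilde h)$ through $x_i=\nu_i\tilde x_i$ and $h_j=r_j\tilde h_j$ for $j\in J$. The new network has $H-1$ hidden layers, and it is plain if the original one is.

The vectors $\mathbf x_i/\nu_i$ and $\mathbf h_j/r_j$ have length at most one, where $\mathbf 0/0$ means $\mathbf 0$. Together with the remaining $\mathbf h_j$, they form a feasible solution of value $V$ for the new network with $p=\infty$.

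By induction, there are slopes for layers $2,\dots,H$ such that
$$V\le\Gamma\Big(\sum_i|y_i|\nu_i+\sum_{j\in J}|y'_j|r_j\Big).\tag{3}$$
Here $y^\top x+\sum_{j\in J}y_j'h_j$ is the linear function computed with those slopes frozen. The constant is $\Gamma=K_G^{H-1}$ in case (a), and $\Gamma=K_G(\sqrt2K_G)^{H-2}$ in case (b).

### 4.3 Step #3 - Recover the first layer

Let $C$ have rows $y'_jA_j$ for $j\in J$. By Hölder's inequality, the parenthesis in (3) is at most $\|y\|_q+\sum_j|C_j\mathbf x|$. On the other hand,
$$\max_{\|x\|_p\le1}\big(|y^\top x|+\|Cx\|_1\big)\le\Lambda_p.\tag{4}$$
Indeed, choose the sign of $x$ so that $y^\top x\ge0$. Set $s_j=\operatorname{sign}(C_jx)$ on $J$, and keep the frozen slopes elsewhere. The expression being maximized is then $g(s)^\top x$.

Lemma 3 and (4) give $V\le\sqrt2\kappa_p\Gamma\Lambda_p$, which is (b). In case (a) we have $y=0$, so Lemma 2 gives $V\le\kappa_p\Gamma\Lambda_p$. This proves Theorem 4. ∎

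### 4.4 Closed form and optimality

The dual of (2) is an explicit function of the weights and of multipliers that can be trained with them.

**Corollary 5.** *(a) Let $p\ge2$ and center the network as in Step #1. Write $E=[A\ B]$, $w=(a,c)$ and*
$$Q=\operatorname{diag}(\mu,\lambda)-E^\top\operatorname{diag}(\lambda)E.$$
*Then*
$$\mathrm{SDP}_p^2=\inf\big\{\|\mu\|_{p/(p-2)}\;w^\top Q^{-1}w\ :\ \mu,\lambda>0,\ Q\succ0\big\},$$
*where $p/(p-2)$ means $\infty$ for $p=2$ and $1$ for $p=\infty$.*

*(b) For a plain ReLU network with weights $W^1,\dots,W^{H+1}$ and $\mathcal S=[0,1]^n$,*
$$\Lambda_2\le\inf_{D_1,\dots,D_H}\ \prod_{\ell=1}^{H+1}\big\|D_\ell W^\ell D_{\ell-1}^{-1}\big\|_{2\to2}\le\sqrt{2\pi}\,(2K_G)^{H-1}\Lambda_2,$$
*where the $D_\ell$ are positive diagonal matrices and $D_0,D_{H+1}$ are identities.*

*Proof.* (a) For a feasible $\mathbf y=(\mathbf x,\mathbf h)$, the Cauchy–Schwarz inequality and $|\mathbf h_j|\le|\mathbf z_j|$ give
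$$|w^\top\mathbf y|^2\le(w^\top Q^{-1}w)\sum_{k,l}Q_{kl}\langle\mathbf y_k,\mathbf y_l\rangle\le(w^\top Q^{-1}w)\sum_i\mu_i|\mathbf x_i|^2.$$
Hölder's inequality proves one direction.

The conic dual of (2), with squared objective, minimizes $\|\mu\|_{p/(p-2)}$ subject to $\mu,\lambda\ge0$ and $Q\succeq ww^\top$. It is strictly feasible: choose $\lambda$ large on layer $H$, much larger on layer $H-1$, and so on, and choose $\mu$ last. Its value is therefore $\mathrm{SDP}_p^2$, and this value is approached by strictly feasible points. Those points satisfy $w^\top Q^{-1}w<1$.

(b) The first inequality holds because diagonal matrices commute. For the second, take the dual with intervals $[-1,1]$. The matrix $Q-ww^\top$ is block diagonal. Let $D_\ell^2$ be the diagonal matrix of multipliers of layer $\ell$. At a strictly feasible point, the first factor of the product is at most $\|\mu\|_\infty^{1/2}$ and the others are at most one.

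Now apply Theorem 4(a). Splitting each layer's slopes into positive and negative parts shows that enlarging $[0,1]$ to $[-1,1]$ multiplies $\Lambda_2$ by at most $2^H$. ∎

Rescaling neurons, together with their biases, does not change a ReLU network's function. So after a rescaling, even the product of spectral norms approximates $\Lambda_2$ independently of the width.

**Theorem 6.** *Fix $H\ge1$ and $p\in\{1,2,\infty\}$. Consider plain networks, either with $\mathcal S=[0,1]^n$ or with $\mathcal S=[-1,1]^n$. The supremum of $\mathrm{SDP}_p/\Lambda_p$ is at least $\kappa_pK_G^{H-1}$. Under the UGC, achieving any smaller constant ratio is NP-hard. The hardness holds without the UGC if $K_G$ is replaced everywhere by $\pi/2$.*

*Proof.* Take matrices $C^\ell\in\mathbb R^{n_\ell\times m_\ell}$ for $\ell\le H$, with $m_1=M$, and put $m_{H+1}=1$. Layer $\ell$ has neurons $(i,k,\pm)$ for $i\le n_\ell$ and $k\le m_{\ell+1}$. Define
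$$y^1=x,\qquad z^\ell_{i,k,\pm}=\pm(C^\ell y^\ell)_i,\qquad y_k^{\ell+1}=\sum_i\big(h^\ell_{i,k,+}+h^\ell_{i,k,-}\big),\qquad f=y^{H+1}.$$
With slopes in $[0,1]$, each pair multiplies $(C^\ell y^\ell)_i$ by an arbitrary number in $[-1,1]$. Thus $y^{\ell+1}$ ranges over the whole cube of radius $\|C^\ell y^\ell\|_1$, and
$$\Lambda_p=\|C^1\|_{p\to1}\prod_{\ell=2}^H\|C^\ell\|_{\infty\to1}.\tag{5}$$

In (2), a pair with inputs $\pm\mathbf z$ may output $(\mathbf v\pm\mathbf z)/2$ for any $|\mathbf v|\le|\mathbf z|$. Each $\mathbf y^{\ell+1}_k$ can therefore be any vector of length at most $\sum_i|C^\ell_i\mathbf y^\ell|$. So $\mathrm{SDP}_p$ is at least the product of the relaxed values of the factors in (5). With slopes in $[-1,1]$, both products are multiplied by $2^H$.

The constants $\kappa_2$ and $\kappa_\infty$ in Lemma 2 are sharp (Pisier, 2012). For $p=1$, take $M=1$ and $C^1=(1)$. This proves the first claim.

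For the others we use two known gap reductions:

- Under the UGC, $\|C\|_{\infty\to1}$ is NP-hard to approximate with any gap below $K_G$ (Raghavendra and Steurer, 2009).
- Unconditionally, $\|C\|_{2\to1}$ is NP-hard to approximate with any gap below $\sqrt{\pi/2}$, and $\|C\|_{\infty\to1}$ with any gap below $\pi/2$ (Briët et al., 2017).

Obtain all the $C^\ell$ from the same satisfiability instance. By (5), the gaps multiply. ∎

## 5. Robust Upper Bound for Convex Networks

In this section the network is convex and $\mathcal S=[0,1]^n$, so $\Lambda_p$ is its Lipschitz constant. By Lemma 1(c), $\Lambda_1$ is found by evaluating $f_0$ at $2M$ vertices. We therefore assume $p\ge2$.

We expand the network around the pattern in which every neuron is active. Let $T=(I-B)^{-1}A$ and $d=a+T^\top c$. Since $d=g(1,\dots,1)$, we have $\|d\|_q\le\Lambda_p$. For $r\in\mathbb R^n_{\ge0}$, define
$$\Phi_j(r)=\max\Big\{r_j,\ \sum_iB_{ji}\Phi_i(r)\Big\},\qquad\Phi(r)=\sum_jc_j\Phi_j(r),\qquad\Phi^\star=\max_{\|x\|_p\le1}\Phi(|Tx|),$$
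where $|Tx|$ is taken entrywise. The function $\Phi$ is a maximum of finitely many linear forms with nonnegative coefficients.

**Lemma 7.** *We have $f_0(x)=d^\top x+\Phi([-Tx]^+)$. Consequently, $\Lambda_p\le\|d\|_q+\Phi^\star$ and $\Phi^\star\le2\Lambda_p$.*

*Proof.* See Appendix A.4.

### 5.1 The same program at square root cost

**Theorem 8.** *For every convex network and $2\le p\le\infty$,*
$$\Lambda_p\le\mathrm{SDP}_p\le\big(1+2\kappa_p\sqrt H\big)\Lambda_p.$$

*Proof.* Take a feasible solution of (2). Put $\mathbf u=\mathbf h-T\mathbf x$ and $r_j=|T_j\mathbf x|$. Then $\mathbf z=T\mathbf x+B\mathbf u$, and the constraint of neuron $j$ reads
$$\langle\mathbf u_j+T_j\mathbf x,\ \mathbf u_j-B_j\mathbf u\rangle\le0.$$
So $\mathbf u_j$ lies in the ball whose diameter joins $-T_j\mathbf x$ to $B_j\mathbf u$. A point in the ball with diameter $[\mathbf a,\mathbf b]$ has length at most
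$$\tfrac12\big(|\mathbf a+\mathbf b|+|\mathbf a-\mathbf b|\big)\le\sqrt{|\mathbf a|^2+|\mathbf b|^2}.$$
Therefore
$$|\mathbf u_j|^2\le r_j^2+\Big(\sum_iB_{ji}|\mathbf u_i|\Big)^2.$$
By induction, $|\mathbf u_j|^2\le\ell\,\Phi_j(r)^2$ for $j$ in layer $\ell$, because the two terms are at most $\Phi_j(r)^2$ and $(\ell-1)\Phi_j(r)^2$. The objective thus satisfies
$$|d^\top\mathbf x+c^\top\mathbf u|\le\|d\|_q+\sqrt H\,\Phi(r).$$

Choose $\lambda\ge0$ with $\Phi(r)=\lambda^\top r$ and $\Phi(r')\ge\lambda^\top r'$ for all $r'\ge0$. Lemma 2, applied to the rows $\lambda_jT_j$, gives $\Phi(r)\le\kappa_p\Phi^\star$. Lemma 7 completes the proof. ∎

We now apply this to RUB. Take any plain ReLU network with weights $W^\ell$ and biases $b^\ell$, and fix vectors $0\le t^\ell\le1$. Starting from $U^1=V^1=z^1$, set
$$
\begin{aligned}
U^{\ell+1}&=[W^{\ell+1}]^+[U^\ell]^+-[-W^{\ell+1}]^+(t^\ell\odot V^\ell)+b^{\ell+1},\\
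V^{\ell+1}&=[W^{\ell+1}]^+(t^\ell\odot V^\ell)-[-W^{\ell+1}]^+[U^\ell]^++b^{\ell+1}.
\end{aligned}
$$
By induction, $V^\ell\le z^\ell\le U^\ell$. Moreover, each coordinate of $U^\ell$ and of $-V^\ell$ is an affine function plus a nonnegative combination of earlier ReLU outputs. Hence $F=U^{H+1}$ is a convex network with $H$ hidden layers, and $F\ge f$.

Let $\mathrm{RUB}_p=\max_{\delta\in\mathcal U}F(x+\delta)$. For $p=1$ this is the bound of Bertsimas et al. (2021).

**Corollary 9.** *Let $F^-$ be $F$ with all biases negated. Put $\gamma=F(x)+F^-(-x)$, which does not depend on $\rho$. For $p\ge2$, the value of (2) for $F$ satisfies*
$$\mathrm{RUB}_p-F(x)\le\rho\,\mathrm{SDP}_p\le\big(1+2\kappa_p\sqrt H\big)\big(\mathrm{RUB}_p-F(x)+\gamma\big).$$

*Proof.* The first inequality follows from (1). Multiply all biases by a new input $\tau$. The resulting function of $(x,\tau)$ is convex and positively homogeneous, hence subadditive. Thus $F_0(\delta)\le F(x+\delta)+F^-(-x)$. Maximizing over $\mathcal U$ gives $\rho\Lambda_p\le\mathrm{RUB}_p-F(x)+\gamma$. Now apply Theorem 8. ∎

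Some additive term is necessary. Given conjunctions of $k$ literals, consider $\sum[\,\pm x_{i_1}\pm\dots\pm x_{i_k}-k+1]^+$. This convex network vanishes at $0$, and its maximum over the cube is the largest number of simultaneously satisfiable conjunctions. For any constant factor, that number is NP-hard to approximate once $k$ is large (Chan, 2016).

### 5.2 The optimal ratio

**Theorem 10.** *For fixed $H\ge2$ and $2\le p<\infty$, the Lipschitz constant of a convex network can be approximated in polynomial time with ratio $O(\sqrt{pH/\log H})$.*

*Proof.* A *chain* is a nonempty sequence $v=(j_1,\dots,j_m)$ of neurons in strictly decreasing layers. There are at most $(n+1)^H$ chains. Associate with $v$ the row
$$C_v=c_{j_1}B_{j_1j_2}\cdots B_{j_{m-1}j_m}T_{j_m}.$$
Expanding the recursion for $\Phi$ gives
$$\Phi(|Tx|)=\max_{\mathcal A}\sum_{v\in\mathcal A}|C_vx|,\tag{6}$$
where $\mathcal A$ ranges over sets of chains in which no chain is a prefix of another.

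Let $V$ be the maximum of $\sum_v\langle\mathbf w_v,C_v\mathbf x\rangle$ over $p$-feasible $\mathbf x$ and vectors $\mathbf w_v$, subject to the following condition. For every chain, the vectors of its prefixes, itself included, are pairwise orthogonal and their squared lengths sum to at most one. This is a convex problem in the Gram matrix. Signed indicators of the sets $\mathcal A$ are feasible, so $V\ge\Phi^\star$.

We round an optimal solution with Gaussian thresholds, in the manner of Charikar et al. (2006). Let $\mathbf g$ be standard Gaussian and set $x_i=\langle\mathbf x_i,\mathbf g\rangle$. Then $\mathbb E\|x\|_p\le\sqrt p$. Discard the chains with $\mathbf w_v=\mathbf 0$. For the others, define $G_v$, $\pi_v$ and $\theta_v$ by
$$G_v=\frac{\langle\mathbf w_v,\mathbf g\rangle}{|\mathbf w_v|},\qquad\pi_v=\frac{|\mathbf w_v|^2+1/H}{4},\qquad\mathbb P(|G_v|>\theta_v)=\pi_v.$$
Say that $v$ *fires* if $|G_v|>\theta_v$. Let $\omega_v=\operatorname{sign}(G_v)$ if $v$ fires and none of its proper prefixes does, and let $\omega_v=0$ otherwise. The support of $\omega$ is an admissible set in (6).

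The proper prefixes of $v$ depend only on the component of $\mathbf g$ orthogonal to $\mathbf w_v$, and their firing probabilities sum to at most $1/2$. Independence and the symmetry of $G_v$ therefore give
$$\mathbb E[\omega_v\mathbf g]=m_v\frac{\mathbf w_v}{|\mathbf w_v|}\quad\text{with}\quad m_v\ge\tfrac12\pi_v\theta_v.$$

Since $\pi_v\le1/2$, we have $\theta_v=\Omega\big(\sqrt{\log(1/\pi_v)}\big)$. There are two cases.

- If $|\mathbf w_v|^2\le H^{-1/2}$, then $\theta_v=\Omega(\sqrt{\log H})$ and $\pi_v\ge|\mathbf w_v|/(2\sqrt H)$.
- Otherwise $\theta_v=\Omega(1)$ and $\pi_v\ge|\mathbf w_v|H^{-1/4}/4$.

In both cases $m_v\ge\eta|\mathbf w_v|$, for a common $\eta=\Omega\big(\sqrt{(\log H)/H}\big)$. The numbers $\omega'_v=\omega_v\eta|\mathbf w_v|/m_v$ lie in $[-1,1]$. Hence (6) gives
$$\eta V=\mathbb E\sum_v\omega_v'C_vx\le\Phi^\star\,\mathbb E\|x\|_p\le\sqrt p\,\Phi^\star.$$
By Lemma 7, the number $\|d\|_q+V$ lies between $\Lambda_p$ and $(1+2\sqrt p/\eta)\Lambda_p$. ∎

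Neither rate can be improved, and the logarithmic gain is impossible for $p=\infty$.

**Theorem 11.** *There is an absolute constant $c_0>0$ such that the following holds for convex networks with at most $H$ hidden layers, for every sufficiently large fixed $H$.*

*(a) For $2\le p\le\infty$, achieving ratio $c_0\sqrt{H/\log H}$ is NP-hard.*

*(b) For $p=\infty$, achieving ratio $c_0\sqrt H$ is NP-hard under the UGC.*

*Proof.* See Appendix B.

## 6. Conclusions

The maximization over slopes in a deep network can be carried out up to a factor that does not depend on the width. This factor is exponential in the depth for general networks and about its square root for convex networks, and both rates are forced by computational hardness.

Two limitations remain. Outside the cases of Lemma 1(b) and (c), the guarantee is relative to $\Lambda_p$, which can exceed the Lipschitz constant for the given biases. Also, we have not determined the exact constant for ReLU networks. It is open whether the factor $\sqrt2$ in Theorem 4(b) can be removed.

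## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 2002.
- D. Bertsimas, X. Boix, K. Villalobos Carballo and D. den Hertog. Robust upper bounds for adversarial training. arXiv:2112.09279, 2021.
- A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. *SODA*, 2011.
- V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani. Approximability of $p\to q$ matrix norms. *SODA*, 2019.
- V. Bhattiprolu, E. Lee and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.
- J. Briët and C. Palazuelos. Failure of the trilinear operator space Grothendieck inequality. *Discrete Analysis*, 2019.
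- J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
- S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.
- M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for unique games. *STOC*, 2006.
- P. L. Combettes and J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*, 2020.
- A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.
- P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari and G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
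- V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026.
- W. B. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proc. AMS*, 1978.
- S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.
- J.-L. Krivine. Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz*, 1974.
- F. Latorre, P. Rolland and V. Cevher. Lipschitz constant estimation of neural networks via sparse polynomial optimization. *ICLR*, 2020.
- E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
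- P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.
- A. Raghunathan, J. Steinhardt and P. Liang. Certified defenses against adversarial examples. *ICLR*, 2018.
- K. Scaman and A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Z. Wang, G. Prakriya and S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Expanding $(I-BD_s)^{-1}$ writes $g(s)$ as a sum over paths, each of which visits a neuron at most once. So $g$ is affine in each $s_j$, and $\Lambda_p$ is attained at some $s\in\mathcal S\cap\{0,1\}^n$.

(a) Proceed layer by layer, choosing each bias large enough in absolute value that neuron $j$ has slope $s_j$ throughout $x+\mathcal U$. Then $f$ is affine there, with gradient $g(s)$. Adjust $b_0$ to restore $f(x)$.

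(b) By (1), the Lipschitz constant is at most $\Lambda_p$. Put $z_j^\star=2s_j-1$ and solve $Ax=z^\star-B[z^\star]^+-b$. Induction on the layers gives $z(x)=z^\star$, so $f$ has gradient $g(s)$ near $x$.

(c) We have $s_ju\le[u]^+$ for all real $u$, and $B,c\ge0$. Induction on the layers gives $g(s)^\top\delta\le f_0(\delta)$, hence $\Lambda_p\le\max_{\|\delta\|_p\le1}f_0(\delta)$. Since $f(\tau\delta)/\tau\to f_0(\delta)$ as $\tau\to\infty$, this maximum is at most the Lipschitz constant. That constant is at most $\Lambda_p$ by (1). ∎

### A.2 Proof of Lemma 2

The case $M=1$ is immediate. For $p=2$, let $x_i=\langle\mathbf x_i,\mathbf g\rangle$ with $\mathbf g$ standard Gaussian. Then $\mathbb E\|x\|_2\le1$ and
$$\sqrt{2/\pi}\sum_j|C_j\mathbf x|=\mathbb E\|Cx\|_1\le\|C\|_{2\to1}.$$
For $p>2$, put $\nu_i=|\mathbf x_i|$. Grothendieck's inequality gives
$$\sum_j|C_j\mathbf x|\le K_G\|C\operatorname{diag}(\nu)\|_{\infty\to1}\le K_G\|C\|_{p\to1}.\qquad∎$$

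### A.3 Proof of Lemma 3

Choose $x^\star$ with $\|x^\star\|_p\le1$ and $y^\top x^\star=\|y\|_q$. Add one dimension and set $\mathbf x_i'=(\mathbf x_i,x_i^\star)/\sqrt2$. This list is $p$-feasible, by the triangle inequality in $L_{p/2}$ when $p\ge2$, and directly when $M=1$. Moreover,
$$|y^\top\mathbf x'|\ge\|y\|_q/\sqrt2,\qquad|C_j\mathbf x'|\ge|C_j\mathbf x|/\sqrt2.$$
Apply Lemma 2 to $\mathbf x'$ and to the matrix $C$ with the extra row $y^\top$. ∎

### A.4 Proof of Lemma 7

In the network without biases, put $u=h-Tx$. Then
$$u_j=[T_jx+B_ju]^+-T_jx=\max\{B_ju,\,-T_jx\}.$$
By induction $u\ge0$, so $u_j=\Phi_j([-Tx]^+)$. This proves the identity. Since $\Phi$ is monotone, Lemma 1(c) gives $\Lambda_p\le\|d\|_q+\Phi^\star$. Since $\Phi$ is subadditive,
$$\Phi(|Tx|)\le\Phi([-Tx]^+)+\Phi([Tx]^+)=f_0(x)+f_0(-x)\le2\Lambda_p\|x\|_p.\qquad∎$$

## Appendix B. Lower Bounds for Convex Networks

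Given linear forms $\ell_1,\dots,\ell_{2k}$, set $h_0=0$ and $h_i=[h_{i-1}+\ell_i-\ell_{i+1}]^+$. Then $h_{2k-1}+\ell_{2k}=\max_i\ell_i$. So any average of maxima of $k$ absolute values of linear forms is a convex network with $2k-1$ hidden layers. Its Lipschitz constant is its maximum on the unit ball.

Let $k$ be the largest perfect square with $2k-1\le H$. For $i\le R$, draw a uniform sign $\varepsilon_i$ and a uniform index $k_i\in\{1,\dots,k\}$, all independently. Define $\xi^1,\dots,\xi^k\in\mathbb R^R$ by
$$\xi^r_i=\sqrt k\,\varepsilon_i\,\mathbb 1[k_i=r].$$
Each $\xi^r$ has independent coordinates with mean zero and variance one. In both reductions $R$ is a constant, so expectations over $\xi$ are sums of constant length.

### B.1 Proof of Theorem 11(a)

We use the reduction of Briët et al. (2017) in the following form. Suppose that $\tau>0$ and that linear maps $\varphi_R$ from $\mathbb R^R$ to finite-dimensional normed spaces satisfy two conditions:

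1. $\|\varphi_R(y)\|\le\|y\|_2$ for all $y$, with equality on the standard basis.
2. For every $\epsilon>0$ there is $\zeta>0$, independent of $R$, such that $\|y\|_4\le\zeta\|y\|_2$ implies $\|\varphi_R(y)\|\le(\tau+\epsilon)\|y\|_2$.

Then for every $0<\epsilon<1-\tau$ there is an $R$ for which, given a rational subspace $\mathcal Y\subseteq(\mathbb R^R)^{\mathcal V}$, it is NP-hard to distinguish the following cases.

- *Yes:* some $y\in\mathcal Y$ has a standard basis vector in every block $y_v$.
- *No:* every $y\in\mathcal Y$ satisfies $\mathbb E_v\|\varphi_R(y_v)\|\le(\tau+\epsilon)(\mathbb E_v\|y_v\|_2^2)^{1/2}$.

Take $\varphi_R(y)=(y^\top\xi^r/\sqrt k)_{r\le k}$, normed by the expectation of the largest absolute coordinate. Condition 1 follows from the second moments.

For condition 2, let $\|y\|_2=1$ and $\|y\|_4\le\zeta$. Each coordinate of $\varphi_R(y)$ has variance $1/k$ and is a sum of independent centered terms bounded by $\zeta$. Bernstein's maximal inequality gives
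$$\|\varphi_R(y)\|\le\sqrt{\frac{2\log(2k)}{k}}+\frac\zeta3\log(2k).$$
So condition 2 holds with $\tau=\sqrt{2\log(2k)/k}$. We take $\epsilon=\tau$.

To cover all $p\ge2$ we encode blocks by their Fourier coefficients, as in Bhattiprolu et al. (2019). The inputs are $x_v(\omega)$ for $v\in\mathcal V$ and $\omega\in\{\pm1\}^R$. Let $y(x)$ be the orthogonal projection of $\big(\mathbb E_\omega[x_v(\omega)\omega]\big)_v$ onto $\mathcal Y$, and set
$$f(x)=\mathbb E_v\|\varphi_R(y_v(x))\|.$$
Normalize the $L_p$ norm by the uniform probability measure, which scales both cases equally.

In the Yes case, $x_v(\omega)=y_v^\top\omega$ has entries $\pm1$ and gives $f(x)=1$. In the No case, Parseval's identity gives $\mathbb E_v\|y_v(x)\|_2^2\le\mathbb E\,x^2\le1$ on the unit ball, so $f(x)\le2\tau$. The gap is $1/(2\tau)=\Omega(\sqrt{H/\log H})$. ∎

### B.2 Proof of Theorem 11(b)

We follow the reduction scheme of Khot et al. (2007) with a different test. A unique game is a bipartite graph, regular on the left, with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(v)=\pi_{uv}(\ell(u))$. The UGC states that for every $\eta>0$ and some $R$, it is NP-hard to distinguish games in which a fraction $1-\eta$ of the edges can be satisfied from games in which at most a fraction $\eta$ can.

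The inputs are $x_v(\omega)\in[-1,1]$, for right vertices $v$ and $\omega\in\{\pm1\}^R$. Put $D=\lceil\log_2(2k)\rceil$. For a left vertex $u$, define
$$\bar x_u(\omega)=\mathbb E_{v\sim u}\,x_v(\omega\circ\pi_{uv}^{-1}),\qquad P_u(\xi)=\sum_{|S|\le D}2^{-|S|}\,\widehat{\bar x}_u(S)\prod_{i\in S}\xi_i,$$
where hats denote Fourier coefficients. The network is
$$f(x)=\mathbb E_u\,\mathbb E_\xi\max_{r\le k}|P_u(\xi^r)|.$$

*Completeness.* Take $x_v(\omega)=\omega_{\ell(v)}$. Then $P_u$ is linear, and its coefficient at $\ell(u)$ is half the fraction of satisfied edges at $u$. Conditioning on $(\varepsilon_{\ell(u)},k_{\ell(u)})$ and applying Jensen's inequality gives
$$f(x)\ge(1-\eta)\sqrt k/2.$$

*Soundness.* Write $\operatorname{Inf}_i(x_v)=\sum_{S\ni i,\,|S|\le D}\hat x_v(S)^2$, and likewise for $\bar x_u$.

We use the invariance principle of Mossel et al. (2010). There is $\tau=\tau(k)>0$ with the following property. Let $P$ be multilinear of degree at most $D$. Suppose that its squared coefficients sum to at most one, and that those involving any single variable sum to at most $\tau$. Then every 1-Lipschitz $\psi$ satisfies
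$$\big|\mathbb E\,\psi(P(\xi^r))-\mathbb E\,\psi(P(\omega))\big|\le\frac1{2k},$$
where $\omega$ is uniform on $\{\pm1\}^R$.

Call $u$ *influential* if $\operatorname{Inf}_i(\bar x_u)>\tau$ for some $i$. Suppose that $u$ is not influential, and take $\psi(t)=[\,|t|-1]^+$. Without the truncation at degree $D$, the value $P_u(\omega)$ would be an average of values of $\bar x_u$, and so would lie in $[-1,1]$. The discarded part has $L_2$ norm at most $2^{-D}$. Hence $\mathbb E\,\psi(P_u(\omega))\le1/(2k)$, and
$$\mathbb E\max_r|P_u(\xi^r)|\le1+\sum_{r=1}^k\mathbb E\,\psi(P_u(\xi^r))\le2.$$

For every $u$, the same expectation is at most $\big(\sum_r\mathbb E\,P_u(\xi^r)^2\big)^{1/2}\le\sqrt k$. So if $f(x)\ge3$, at least a fraction $k^{-1/2}$ of the left vertices are influential.

Label each influential $u$ with some $i$ for which $\operatorname{Inf}_i(\bar x_u)>\tau$. By convexity, $\mathbb E_{v\sim u}\operatorname{Inf}_{\pi_{uv}(i)}(x_v)>\tau$. Since influences are at most one, at least a fraction $\tau/2$ of the neighbors satisfy $\operatorname{Inf}_{\pi_{uv}(i)}(x_v)\ge\tau/2$.

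Each $v$ has at most $2D/\tau$ coordinates of influence at least $\tau/2$. Label $v$ with a random one of them, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $\tau^2/(4D\sqrt k)$.

If $\eta$ is smaller than this number, every No instance has $f<3$ on the cube. The gap is therefore at least $(1-\eta)\sqrt k/6=\Omega(\sqrt H)$. ∎
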